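\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Game of Sample Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ players chooses a distribution with a given mean, and the highest draw wins. Hulko and Whitmeyer show that this game has a unique symmetric equilibrium, on $[0,1]$ and on $[0,\infty)$. We show that existence does not extend to the game in which the highest average of several draws wins. Let the sample size be bounded, and let it exceed one with positive probability. For every $n\ge2$ and every mean, no distribution made of finitely many point masses and a piecewise continuous density on finitely many intervals is a symmetric equilibrium. With no restriction on the distribution, symmetric pure-strategy equilibrium fails to exist when the sample size is fixed and $n$ is large. It fails for every $n\ge2$ on $[0,1]$ when extra draws are sufficiently rare, and on $[0,\infty)$ when every sample size up to the largest has positive probability. The results on $[0,\infty)$ carry over to Spiegler's model of pricing to consumers who sample.
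\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D43; D83

\section{Introduction}

A buyer must choose one of $n$ suppliers. All of them deliver the same average quality, but each controls how quality varies from one unit to the next. If the buyer tests a single unit from each supplier and picks the best, the suppliers are playing the game of Hulko and Whitmeyer \cite{HW}. That game has exactly one symmetric equilibrium: a cdf proportional to $x^{1/(n-1)}$ on an interval, together with a point mass on the highest feasible quality if the mean is large. Now let the buyer test two units from each supplier, or let her do so occasionally. What should the suppliers do?

The old answer fails. With two players and mean $1/2$ it is the uniform distribution on $[0,1]$. A rival who plays $3/4$ with probability $2/3$, and $0$ otherwise, wins half the time on one draw but wins with probability $37/72$ on two. It is natural to expect that a suitable adjustment of the uniform distribution would restore equilibrium, at least when second draws are rare. We show that none does.

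Formally, each player chooses a distribution with mean $\mu$ on $I=[0,1]$ or on $I=[0,\infty)$. A common sample size $N$ is then realized, each distribution is sampled $N$ times, and the highest average wins. The largest possible value of $N$ is $m\ge2$. Throughout, we study symmetric equilibria in pure strategies, a pure strategy being a distribution.

We prove three theorems. The first holds for all $n\ge2$, all $\mu$ and all such laws of $N$: no distribution whose support begins with an interval carrying a piecewise continuous density is an equilibrium (Theorem \ref{tame}). The other two place no restriction on the distribution.
\begin{itemize}
\item On $[0,1]$ there is no equilibrium if $\Pr(N\ge2)$ is positive and small enough, given $n$, $\mu$ and $m$. There is also none if $N\equiv m$ and $n$ is large enough, given $\mu$ and $m$ (Theorem \ref{unit}).
\item On $[0,\infty)$ there is no equilibrium, for any $n\ge2$, if each of the sample sizes $1,\dots,m$ has positive probability. There is also none if $N\equiv m$ and $n$ exceeds an absolute constant (Theorem \ref{half}).
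\end{itemize}
So one draw is the largest sample size for which the existence theorem of \cite{HW} is true. Moreover, for each $n$ and $\mu$, an arbitrarily small chance of a second draw overturns it.

\subsection{Applications and Related Work}

The one-draw game has a long history. Bell and Cover \cite{BC} solve it for two players on the half-line, and Myerson \cite{My} solves it for $n$ players. On $[0,1]$ it is solved by Boleslavsky and Cotton \cite{BoC} for two players and by Hulko and Whitmeyer \cite{HW} for $n$; see also Au and Kawai \cite{AK}. Equilibrium has survived many extensions, including convex sets of feasible distributions \cite{AH}, rank-dependent prizes \cite{NZ}, unequal means \cite{Liu} and costly distributions \cite{Wh}. In these models a player chooses the law of his score directly. Here the score is a sum of independent copies of the chosen variable, so the probability of winning is a polynomial in the strategy.

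The main application is to Spiegler's \cite{Sp} model of obfuscation. Firms choose price distributions, and a consumer samples one price from each firm and goes to the firm whose sample is cheapest. Hulko and Whitmeyer note that this is their game with an endogenous mean. A natural way to make the consumer more sophisticated is to give her several draws, as in the $S(K)$ procedure of Osborne and Rubinstein \cite{OR}. We know of no earlier result that decides whether the firms then have a symmetric equilibrium. Corollary \ref{price} shows that in general they do not.

With two players, our results concern nontransitivity. Among dice with a common mean and range, the standard die cannot be beaten on one roll \cite{HWdice}, and the uniform distribution is its continuous counterpart. Buhler, Graham and Hales \cite{BGH} show that the ranking of given dice can change with the number of rolls. We show that when the number of rolls may be one or two, \emph{every} distribution on $[0,\infty)$ with positive mean is beaten by another with the same mean. Bellec and Fritz \cite{BF} study related one-person optimization problems over i.i.d.\ laws.

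Several tools are borrowed. Lemma \ref{root} is a relative of the old fact that two dice cannot be loaded to give a uniform total (see \cite{Mo}). Its proof adapts the Wronskian argument behind the Mason--Stothers theorem for polynomials. We also use the Bros--Iagolnitzer test for analyticity and a growth theorem for entire functions, both stated in the Appendix, and a stopping argument of Hoffmann-J{\o}rgensen.

\subsection{Formulating the Game}

Fix $n\ge2$, a domain $I\in\{[0,1],[0,\infty)\}$ and a mean $\mu$ in the interior of $I$. Let $q_k=\Pr(N=k)$ for $1\le k\le m$, where $m\ge2$ and $q_m>0$.

\begin{definition}
A \emph{strategy} is a distribution on $I$ with mean $\mu$. A player's \emph{score} is the sum of $N$ draws from his strategy, all draws being independent of one another and of $N$. His payoff is the probability of having the highest score, with ties broken uniformly. A strategy $F$ is an \emph{equilibrium} if it is a best response when the other $n-1$ players use $F$.
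\end{definition}

We use the same letter for a distribution and its cdf. Given $F$, let $\ell$ be the lowest point of its support. Let $S_k$ be a sum of $k$ draws from $F$, with $S_0=0$, and let $P_k=F^{*k}$ be its law. When $N=k$ and the rivals use $F$, a score of $z$ wins with probability
\[
H_k(z)=\int_0^1\big[(1-u)P_k(z-)+uP_k(z)\big]^{n-1}du .
\]
This equals $P_k(z)^{n-1}$ unless $P_k$ has an atom at $z$. The payoff from $G$ is $U(G)=\sum_kq_k\int H_k\,dG^{*k}$. Expanding around $F$ gives
\begin{equation}\label{expand}
U(F+\delta)=\frac1n+\int\varphi\,d\delta+Q(\delta),\qquad
Q(\delta)=\sum_{j=2}^m\int K_j\,d\delta^{*j},
\end{equation}
where
\[
K_j(z)=\sum_{k=j}^mq_k\binom kj\,\E H_k(z+S_{k-j}),\qquad \varphi=K_1 .
\]
Each $K_j$ is bounded and nondecreasing on $\R$.

\begin{remark}
With one draw, a lottery over distributions is itself a distribution, so mixed and pure strategies coincide \cite[Remark 1.2]{HW}. With several draws, such a lottery makes the draws correlated. We do not allow these lotteries as strategies.
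\end{remark}

\section{The \texorpdfstring{$n$}{n}-Player Game}

We begin with two lemmata on the first-order condition. Call a signed measure $\delta=gF$ a \emph{reshuffle} if $|g|\le1$ and $\int d\delta=\int x\,d\delta=0$. In that case $F+\delta$ is a strategy.

\begin{lemma}\label{foc}
Let $F$ be an equilibrium. There is an affine function $L$, with slope $\lambda>0$ and $L(\mu)=\E N/n$, such that $\varphi\le L$ on $I$ and $\varphi=L$ on the support of $F$. The support is bounded, and $F$ has no atom except possibly at $1$ when $I=[0,1]$. Every reshuffle satisfies $Q(\delta)\le0$.
\end{lemma}

\begin{proof}
Moving from $F$ toward a strategy $G$ is unprofitable, so $\int\varphi\,dG\le\int\varphi\,dF=\E N/n=:v$. Taking $G$ with at most two support points gives $\varphi(\mu)\le v$ and
\[
\frac{\varphi(y)-v}{y-\mu}\le\frac{v-\varphi(x)}{\mu-x}\qquad\text{for }x<\mu<y\text{ in }I .
\]
Choose $\lambda$ between the supremum of the left side and the infimum of the right side, and put $L(x)=v+\lambda(x-\mu)$. Then $\varphi\le L$ on $I$. Since $\int L\,dF=v$, equality holds $F$-almost everywhere.

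If $F$ has an atom at $x$, then $H_m(mx+)>H_m(mx)$, and so $\varphi(x+)>\varphi(x)=L(x)$. Hence $x$ is the right endpoint of $I$. It follows that $\varphi$ is continuous below that endpoint, and is continuous everywhere if there is no atom. Thus $\varphi=L$ on the whole support.

The function $H_m$ is positive above $m\ell$ and tends to $0$ at $m\ell$. Therefore $H_m(\ell+S_{m-1})<H_m(X+S_{m-1})$ when a further draw $X$ is at least $\mu$ and $S_{m-1}$ is close enough to $(m-1)\ell$. This event has positive probability, so $L(\ell)=\varphi(\ell)<v$ and $\lambda>0$. As $\varphi$ is bounded, so is the support. Finally, a reshuffle has $\int\varphi\,d\delta=\int L\,d\delta=0$, so \eqref{expand} gives $Q(\delta)\le0$.
\end{proof}

A \emph{gap} is an open interval that misses the support and has both endpoints in it.

\begin{lemma}\label{lip}
Let $F$ be an equilibrium. Suppose that $\varphi=\Lambda+\rho$ on an interval $I'\subseteq I$, where $\Lambda$ and $\rho$ are continuous and nondecreasing and $\Lambda(x)$ depends only on $F(x)$. Then $\Lambda$ is $\lambda$-Lipschitz on $I'$. If moreover $\rho$ is continuously differentiable with $\rho'<\lambda$, then no gap has both endpoints in $I'$.
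\end{lemma}

\begin{proof}
Take $x<y$ in $I'$. If $[x,y]$ misses the support, then $\Lambda(x)=\Lambda(y)$. Otherwise let $x'$ be its lowest support point. Then
\[
\Lambda(y)-\Lambda(x)=\Lambda(y)-\Lambda(x')\le\varphi(y)-\varphi(x')\le L(y)-L(x')\le\lambda(y-x).
\]
If $(x,y)$ is a gap, then $\rho(y)-\rho(x)=\varphi(y)-\varphi(x)=\lambda(y-x)$, which is impossible when $\rho'<\lambda$.
\end{proof}

The analysis has three parts. Section \ref{s1} rules out a broad class of distributions on both domains. Sections \ref{s2} and \ref{s3} treat arbitrary distributions on $[0,1]$ and $[0,\infty)$, respectively.

\subsection{Tame Distributions}\label{s1}

\begin{definition}
A distribution is \emph{tame} if the connected component of its support that contains $\ell$ is a nondegenerate interval, and on the interior of this interval the distribution has a density that is continuous except at finitely many points.
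\end{definition}

The density may vanish or be unbounded, and nothing is assumed above the first interval. The main result of this section is the following.

\begin{theorem}\label{tame}
On either domain, for every $n\ge2$, every $\mu$ and every law of $N$ with largest value $m\ge2$, no tame distribution is an equilibrium. In particular, no equilibrium consists of finitely many point masses and a piecewise continuous density supported on finitely many intervals.
\end{theorem}

The idea is as follows. To first order, a player is indifferent to adding a fine ripple to his density. With $m$ draws, however, the ripple resonates with any irregularity in the law of his rivals' scores, and he can choose its phase so as to gain. That law must therefore be analytic. But the edge of a support always leaves an irregularity in the law of a sum. The next two lemmata make these steps precise.

\begin{lemma}\label{analytic}
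Let $F$ be tame, with bounded support and no atom except possibly at its highest point. Let $[\ell,b]$ be the first component of its support. Suppose that $Q(gF)\le0$ for every reshuffle in which $g$ is continuous, has compact support in $(\ell,b)$ and satisfies $|g|\le1/2$. Then $P_m$ is real analytic on $(m\ell,mb)$.
\end{lemma}

\begin{proof}
See Appendix \ref{a1}.
\end{proof}

\begin{lemma}\label{root}
Let $\nu$ be a finite positive measure whose support has lowest point $0$ and highest point $b>0$, and let $m\ge2$. There is no $b'>b$ such that the distribution function of $\nu^{*m}$ is real analytic on $(0,b')$.
\end{lemma}

\begin{proof}
See Appendix \ref{a2}.
\end{proof}

\begin{proposition}\label{ripple}
Let $F$ be tame, with bounded support, first component $[\ell,b]$, and no atom except possibly at its highest point. Then $Q(gF)>0$ for some reshuffle in which $g$ is continuous, has compact support in $(\ell,b)$ and satisfies $|g|\le1/2$.
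\end{proposition}

\begin{proof}
Suppose not, and translate so that $\ell=0$. By Lemma \ref{analytic}, $P_m$ is analytic on $(0,mb)$. Since $[0,b]$ is a component of the support, some $b'\in(b,mb)$ lies outside the support. Let $\nu$ be the restriction of $F$ to $[0,b']$. Its highest support point lies in $[b,b')$. Draws are nonnegative, so $\nu^{*m}$ and $P_m$ agree on $[0,b']$. This contradicts Lemma \ref{root}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tame}]
By Lemma \ref{foc}, a tame equilibrium would satisfy the hypotheses of Proposition \ref{ripple} and violate its conclusion. An equilibrium of the kind described in the second sentence could have a point mass only at the right endpoint of $I$, and so it would be tame.
\end{proof}

\subsection{Any Distribution on \texorpdfstring{$[0,1]$}{[0,1]}}\label{s2}

\begin{theorem}\label{unit}
Let $I=[0,1]$, $\mu\in(0,1)$ and $m\ge2$.
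\begin{enumerate}
\item[(i)] For every $n\ge2$ there is $\varepsilon=\varepsilon(n,\mu,m)>0$ such that no equilibrium exists if $N\le m$ and $0<\Pr(N\ge2)<\varepsilon$.
\item[(ii)] There is $n_0=n_0(\mu,m)$ such that no equilibrium exists if $N\equiv m$ and $n\ge n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Suppose that $F_i$ is an equilibrium for a law $q^i$, where $q_1^i<1$ and $q_1^i\to1$. Since $L_i(0)\ge0$, we have $\lambda_i\le m/(n\mu)$. Lemma \ref{lip}, with $\Lambda=q_1^iF_i^{n-1}$, shows that the functions $F_i^{n-1}$ are uniformly Lipschitz on $[0,1)$. Pass to a subsequence along which $F_i\to F$ uniformly, $L_i\to L$, and the weights $q_k^i/(1-q_1^i)$, $2\le k\le m$, converge to a probability vector $\bar q$.

The limit $F$ has mean $\mu$ and no atom below $1$. Also $\varphi_i-F_i^{n-1}\to0$ uniformly on $[0,1)$, and each support point of $F$ is a limit of support points of the $F_i$. Hence $F^{n-1}=L$ at all support points below $1$. It follows that $L$ is not constant, that these points form an interval, and that $F=L^{1/(n-1)}$ there. So $F$ is tame.

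Define $\bar K_j$ and $\bar Q$ from $F$ and $\bar q$. The largest sample size under $\bar q$ is at least $2$, so Proposition \ref{ripple} gives a function $g$ with $\bar Q(gF)>0$. Put
\[
g_i(x)=g(x)-\int g\,dF_i-(x-\mu)\frac{\int(y-\mu)g(y)\,dF_i(y)}{\operatorname{Var}F_i}.
\]
Then $g_i\to g$ uniformly, and $g_iF_i$ is a reshuffle of $F_i$ for large $i$. For $j\ge2$ the functions $K_j^i/(1-q_1^i)$ converge uniformly to $\bar K_j$, which is continuous below $j$. The measures $gF_i$ converge weakly to $gF$ and live on a fixed compact subset of $(0,1)$. Therefore $Q_i(g_iF_i)/(1-q_1^i)\to\bar Q(gF)>0$, contradicting Lemma \ref{foc}.
\end{proof}

\begin{proof}[Proof of (ii)]
We show that for large $n$ any equilibrium $F$ is tame. Divide $\varphi$ and $L$ by $m$, so that $L(\mu)=1/n$. Let $a\le\mu$ be the mass that $F$ puts on $1$. A player who deviates to the distribution on $\{0,1\}$ scores $m$ with probability $\mu^m$. By Jensen's inequality he then wins with probability at least $1/(1+(n-1)a^m)$. Hence $1+(n-1)a^m\ge n\mu^m$, and so $a\ge\mu/2$ for large $n$.

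Since $L(0)\ge0$ and $L(1)\ge1/n$, each support point $x<1$ satisfies
\[
x/n\le L(x)=\varphi(x)\le(1-a^m)^{n-1}.
\]
For large $n$, then, the part $\nu$ of $F$ below $1$ has highest point $r<1/m$. Call a draw \emph{low} if it is below $1$. A score with fewer low draws always beats a score with more. Let $\pi_j$ be the probability that more than $j$ of $m$ draws are low, and put
\[
Y_j(z)=\pi_j+\binom mja^{m-j}\nu^{*j}([0,z]).
\]
Note that $\pi_1>0$, and that $Y_j\le\pi_1$ for $j\ge2$. For $x\in[0,r]$,
\[
\varphi(x)=\sum_{j=1}^m\binom{m-1}{j-1}a^{m-j}\int Y_j(x+y)^{n-1}\,d\nu^{*(j-1)}(y).
\]
Let $\Lambda(x)=a^{m-1}(\pi_1+ma^{m-1}F(x))^{n-1}$ be the first term and let $\rho$ be the rest. By Lemma \ref{lip}, $\nu$ has a bounded density $f$, and
\begin{equation}\label{fb}
(n-1)\pi_1^{n-2}f(x)\le C\lambda\,(1+cF(x))^{2-n}.
\end{equation}
Here and below, $c$, $C$ and $C'$ are positive and depend only on $\mu$ and $m$.

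For $j\ge2$ the function $f^{*j}$ is continuous, so $\rho$ is continuously differentiable. Given $\eta\in(0,1)$, write $f=f_0+f_1$, where $f_0$ is the part of $f$ on $\{F\le\eta\}$. For $j\ge2$,
\[
f^{*j}\le f_0^{*j}+jf_1*f^{*(j-1)}\le\eta\|f_0\|_\infty+j\|f_1\|_\infty .
\]
Together with \eqref{fb} and $Y_j\le\pi_1$, this gives $\rho'\le C'\lambda[\eta+(1+c\eta)^{2-n}]$. Choose $\eta$ small and then $n$ large, so that $\rho'<\lambda$. By Lemma \ref{lip} the support of $\nu$ is $[\ell,r]$. On this interval $\Lambda'=\lambda-\rho'$, so $f$ is continuous there. Thus $F$ is tame, contradicting Theorem \ref{tame}.
\end{proof}

\subsection{Any Distribution on \texorpdfstring{$[0,\infty)$}{the Half-Line}}\label{s3}

On the half-line the extra draws need not be rare, and the bound on the number of players does not depend on the sample size.

\begin{theorem}\label{half}
Let $I=[0,\infty)$, $\mu>0$ and $m\ge2$. No equilibrium exists in either of the following cases:
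\begin{enumerate}
\item[(i)] $n\ge2$ and $q_1,\dots,q_m$ are all positive;
\item[(ii)] $N\equiv m$ and $n\ge10^{11}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we show that an equilibrium must be tame, by computing the effect of shifting the whole distribution downward. The details are in Appendix \ref{a3}. For (ii), we show that a winning score is nearly always due to one large draw, and then exhibit a profitable reshuffle. The details are in Appendix \ref{a4}. We have not tried to optimize the constant.
\end{proof}

Consider now the pricing game of \cite{Sp} with $N$ draws. Each firm chooses a price distribution on $(-\infty,1]$ with finite mean. The consumer picks the firm with the lowest sample average, breaking ties uniformly. A firm's profit is its expected price times the probability of being picked.

\begin{corollary}\label{price}
In either case of Theorem \ref{half}, the pricing game has no symmetric pure-strategy equilibrium.
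\end{corollary}

\begin{proof}
Suppose there is one, with expected price $\bar p$. A firm could move all but a small positive fraction of its probability to the price $1$ and earn a positive profit, so $\bar p>0$. If $\bar p=1$, slight undercutting is profitable, so $\bar p<1$. Deviations that preserve the expected price cannot raise the probability of being picked. Hence one minus the price is an equilibrium of our game on $[0,\infty)$ with $\mu=1-\bar p$, contradicting Theorem \ref{half}.
\end{proof}

\section{Brief Discussion}

With one draw, the rivals can make a player's chance of winning linear in his score over the range they use, and he then has nothing to exploit. With several draws they may still be able to make the value of each single draw linear. But the law of a sum retains traces of the edges of the underlying support, and a player can profit from these through the interaction of his own draws.

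With two players the game is symmetric and constant-sum. A strategy is then an equilibrium exactly when no strategy beats it with probability above $1/2$, and both strategies in any pure-strategy equilibrium have this property. So in the settings of Theorems \ref{unit}(i) and \ref{half}(i) with $n=2$, every distribution can be beaten, and there is no asymmetric pure-strategy equilibrium either.

Our results have three limits. First, outside the cases of Theorems \ref{unit} and \ref{half}, for instance with a fixed sample size and few players, we exclude only tame equilibria. We expect that no others exist, but we have not proved it. Second, we do not treat lotteries over distributions, or asymmetric equilibria with three or more players. Third, the results concern exact equilibrium, and the gains from deviating can be small. No deviation from the one-draw equilibrium gains more than $\Pr(N\ge2)$.

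\appendix
\section{Appendix}

\subsection{Lemma \ref{analytic} Proof}\label{a1}

We use the Bros--Iagolnitzer test \cite[Section V.2]{BCH}. A compactly supported Schwartz distribution $u$ on $\R$ is real analytic near $z_0$ if there are $c,C>0$ such that
\[
\Big|\int u(y)\,e^{i\xi(z-y)-|\xi|(z-y)^2}dy\Big|\le Ce^{-c|\xi|}
\]
for all $\xi\in\R$ and all $z$ near $z_0$.

Let $O$ be the set of points of $(\ell,b)$ near which the density $f$ is continuous and positive. It is open and dense in $(\ell,b)$. For $z\in(2\ell,2b)$, the sets $O$ and $z-O$ are open and dense in a common interval, so they meet. Hence $O+O=(2\ell,2b)$, and by induction every $z_0\in(m\ell,mb)$ is a sum $x_1+\dots+x_m$ of points of $O$.

Fix such a sum, and choose $\eta>0$ with $[x_j-2\eta,x_j+2\eta]\subset O$ for all $j$. Given $z$ with $|z-z_0|<\eta$, move $x_1$ by $z-z_0$, so that $\sum_jx_j=z$. All estimates below are uniform in $z$. Call a quantity \emph{negligible} if it is $O(e^{-c\xi})$ as $\xi\to\infty$ for some $c>0$.

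Let $\chi$ be a smooth real function, supported in $[-\eta,\eta]$ and equal to $1$ near $0$. For $\xi\ge1$ put
\[
\gamma(x)=e^{-i\xi x-m\xi x^2},\qquad\psi=\kappa\,\xi^{-2}(\chi\gamma)'' .
\]
For $\theta\in[0,2\pi]^m$, let $\delta_\theta$ have density $\operatorname{Re}\sum_je^{i\theta_j}\psi(x-x_j)$. This is the second derivative of a compactly supported function, so $\delta_\theta$ has zero mass and zero mean. Also $\xi^{-2}(\chi\gamma)''$ is bounded uniformly in $\xi$. For a small fixed $\kappa>0$, therefore, every $\delta_\theta$ is a reshuffle of the kind in the hypothesis.

It follows that $\theta\mapsto Q(\delta_\theta)$ is a nonpositive trigonometric polynomial. Each of its Fourier coefficients is thus bounded in modulus by the modulus of its constant coefficient. We compute two coefficients, using the Gaussian integrals
\[
(\gamma*\bar\gamma)(x)=\sqrt{\frac{\pi}{2m\xi}}\;e^{-\xi/(2m)}e^{-m\xi x^2/2},\qquad
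\gamma^{*m}(x)=c_m\,\xi^{-(m-1)/2}e^{-i\xi x-\xi x^2},
\]
where $c_m>0$. Note that $\|\psi\|_1$ is bounded and that $\|\psi-\kappa\xi^{-2}\gamma''\|_1$ is negligible. By the first formula, $\|\psi*\bar\psi\|_1$ is negligible.

Expand each $\delta_\theta^{*j}$, $2\le j\le m$, into convolutions of translates of $\psi$ and $\bar\psi$. A term that does not depend on $\theta$ contains both a translate of $\psi$ and a translate of $\bar\psi$. Since the $K_j$ are bounded, the constant coefficient is negligible.

The frequency $e^{i(\theta_1+\dots+\theta_m)}$ arises only when $j=m$, and $K_m=q_mH_m$. Its coefficient is
\[
q_m\,m!\,2^{-m}\int H_m(y)\,\psi^{*m}(y-z)\,dy ,
\]
and this too must be negligible. Replace $\psi^{*m}$ by $\kappa^m\xi^{-2m}(\gamma^{*m})^{(2m)}$, at negligible cost, and integrate by parts. We find that
\[
\int H_m^{(2m)}(y)\,e^{i\xi(z-y)-\xi(z-y)^2}dy
\]
is negligible. The derivative is taken in the sense of distributions, and it has compact support because $F$ does. Complex conjugation gives the same bound for negative frequencies.

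By the test, $H_m^{(2m)}$ is analytic near $z_0$. On $(m\ell,mb)$ the function $H_m=P_m^{n-1}$ is continuous and positive. Hence $H_m$ and $P_m$ are analytic there. \qed

\subsection{Lemma \ref{root} Proof}\label{a2}

Let $\Phi(\zeta)=\int e^{i\zeta x}d\nu(x)$. Write $v=\operatorname{Im}\zeta$ and $v^\pm=\max(\pm v,0)$. We use the following theorem \cite[Lecture 16]{Le}. If $\Phi\not\equiv0$ is entire, of exponential type and bounded on $\R$, and $\sigma_\pm=\limsup_{y\to\infty}y^{-1}\log|\Phi(\pm iy)|$, then $\log|\Phi(\zeta)|=\sigma_+v^++\sigma_-v^-+o(|\zeta|)$ outside a family of discs whose centers $\zeta_j$ and radii $r_j$ satisfy $\sum_jr_j/|\zeta_j|<\infty$.

Since $\nu$ is positive, $\sigma_+=0$ and $\sigma_-=b$. For real $s\to\infty$, the exceptional discs that meet $\{|\zeta-s|\le s/2\}$ have total radius $o(s)$. So for each fixed $\varepsilon\in(0,1/2)$ and all large $s$, there is a circle with center $s$ and radius in $[\varepsilon s/2,\varepsilon s]$ on which
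\begin{equation}\label{growth}
\log|\Phi(\zeta)|=bv^-+o(s).
\end{equation}

Suppose that $b'$ exists. Choose $\beta$ with $b<\beta<\min(b',mb)$ and $\eta$ with $0<\eta<\beta-b$. For some $\kappa>0$, the density of $\nu^{*m}$ extends holomorphically to a neighborhood of the rectangle with base $[\eta,\beta]$ and height $\kappa$. In the integral $\Phi^m=\int e^{i\zeta x}d\nu^{*m}(x)$, replace the base by the other three sides. Then split the integral at the corner $\beta+i\kappa$, writing $\Phi^m=A+B$. Here $A$ comes from $[0,\eta]$, the left side and the top, and $B$ comes from the right side and $[\beta,mb]$. Both are entire.

Since $|e^{i\zeta(x+iy)}|=e^{-xv-y\operatorname{Re}\zeta}$, in the cone $\beta|v|\le\kappa\operatorname{Re}\zeta$ we have
\begin{equation}\label{AB}
|A|+|A'|\le Ce^{\eta v^-},\qquad|B|+|B'|\le Ce^{-\beta v+(mb-\beta)v^-}.
\end{equation}
Put $V=mA\Phi'-A'\Phi$. Then
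\begin{equation}\label{wr}
AB'-A'B=\Phi^{m-1}V,\qquad\Big(\frac A{\Phi^m}\Big)'=-\frac V{\Phi^{m+1}} .
\end{equation}

Fix $\varepsilon$ so small that the disc $|\zeta-s|\le\varepsilon s$ lies in the cone, and take a circle as in \eqref{growth}. On this circle, \eqref{growth}, \eqref{AB} and the first identity in \eqref{wr} give
\[
\log|V|+\beta v\le-(\beta-b-\eta)v^-+o(s).
\]
The left side is subharmonic, or identically $-\infty$. The mean of $v^-$ on the circle is at least $\varepsilon s/(2\pi)$, and the Poisson kernel is at least $1/3$ within half the radius. Hence there is $c>0$ such that $\log|V|+\beta v\le-2cs$ on $|\zeta-s|\le\varepsilon s/4$ for all large $s$. With $\varepsilon'=\min(\varepsilon/4,c/\beta)$, we get $|V|\le e^{-cs}$ on $|\zeta-s|\le\varepsilon's$.

Now take a circle as in \eqref{growth} with $\varepsilon'$ in place of $\varepsilon$. On it $|\Phi|\ge e^{-o(s)}$. By the second identity in \eqref{wr}, $A/\Phi^m$ varies by $o(1)$ around this circle. At its highest point, \eqref{growth} and \eqref{AB} give $B/\Phi^m\to0$, so $A/\Phi^m\to1$. At its lowest point they give $|A/\Phi^m|\le e^{(\eta-mb)v^-+o(s)}\to0$. This is a contradiction. \qed

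\subsection{Theorem \ref{half}(i) Proof}\label{a3}

Let $F$ be an equilibrium. It is atomless. Translate so that $\ell=0$; the inequality $\varphi\le L$ still holds on $[0,\infty)$. Put $w_k=kq_k>0$ and write $\varphi=w_1F^{n-1}+\rho$.

\medskip\noindent\emph{Step 1: Regularity.}
By Lemma \ref{lip}, $F^{n-1}$ is Lipschitz with constant $\lambda/w_1$. So $F$ has a density $f$, and $F(t)=O(t^{1/(n-1)})$. Let
\[
p_k=f^{*k},\qquad c_k=(n-1)P_k^{n-2},\qquad h_k=H_k'=c_kp_k,
\]
with $c_k\equiv1$ if $n=2$. Each $c_k$ is nondecreasing, and $c_k\le c_{k-1}$. Among $k$ draws with sum $z$, one is at most $z/k$ and one is at least $z/k$. Hence
\[
P_k(z)\le kF(z/k),\qquad p_k(z)\le k\operatorname*{ess\,sup}_{x\ge z/k}f(x)\le\frac{k\lambda}{w_1c_1(z/k)} ,
\]
and so $h_k\le k^{n-1}\lambda/w_1$. Thus $\varphi$ is Lipschitz on $\R$, and $\rho$ has the continuous derivative
\[
R(x)=\sum_{k\ge2}w_k\int h_k(z)p_{k-1}(z-x)\,dz .
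\]

Suppose that $R(0)<\lambda$. The point $0$ is not isolated in the support, so by Lemma \ref{lip} the first component of the support is a nondegenerate interval. On it $w_1c_1f=\lambda-R$, so $F$ is tame, contradicting Theorem \ref{tame}. From now on we may assume that $R(0)\ge\lambda$.

\medskip\noindent\emph{Step 2: Shifting the distribution.}
For $s>0$ write $\Delta u(z)=u(z+s)-u(z)$. Define $e_k(s)=-\int h_k\,\Delta p_k$ and $e=\sum_kw_ke_k$. Expanding the square shows that
\begin{equation}\label{energy}
2e_k(s)=\int c_k(z)\,(\Delta p_k(z))^2dz+\int\Delta c_k(z)\,p_k(z+s)^2dz .
\end{equation}
Both integrals are nonnegative, and they are finite because $h_k$ is bounded.

We have $\varphi'=\lambda$ almost everywhere on the support. Hence $\lambda=\int\varphi'f=\sum_kw_k\int h_kp_k$, and so $\int\varphi'(x-s)f(x)\,dx=\lambda-e(s)$. Integrating over $s$,
\[
J(t):=\int_0^te(s)\,ds=\int(\varphi-L)(x-t)\,f(x)\,dx .
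\]
The integrand is nonpositive for $x\ge t$. Put $d(s)=R(0)-R(-s)$ and $D(t)=\int_0^t|d(s)|\,ds$. For $0\le u\le t$ we have
\[
(\varphi-L)(-u)=\int_0^u(\lambda-R(-s))\,ds\le D(t),
\]
because $R(0)\ge\lambda$. Therefore
\begin{equation}\label{JD}
J(t)\le F(t)D(t).
\end{equation}

\medskip\noindent\emph{Step 3: An upper bound on $J$.}
A change of variables gives
\[
2d(s)-d(2s)=-\sum_{k\ge2}w_k\int\Delta h_k(z)\,\Delta p_{k-1}(z+s)\,dz .
\]
Here $\Delta h_k(z)=c_k(z)\Delta p_k(z)+\Delta c_k(z)p_k(z+s)$, and both $c_k(z)$ and $\Delta c_k(z)$ lie between $0$ and $c_{k-1}(z+s)$. By \eqref{energy} and the Cauchy--Schwarz inequality, the $k$th integral has modulus at most $4\sqrt{e_k(s)e_{k-1}(s)}$. All the $w_k$ are positive, so $|d(s)|\le\frac12|d(2s)|+Ce(s)$ for a constant $C$. Integrating and using \eqref{JD},
\[
(1-CF(t))\,D(t)\le\tfrac14D(2t).
\]
Since $\sum_iF(2^{-i})<\infty$, iteration gives $D(t)=O(t^2)$ as $t\to0$. Thus
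\begin{equation}\label{upper}
J(t)=O\big(t^2F(t)\big).
\end{equation}

\medskip\noindent\emph{Step 4: A lower bound on $J$.}
Let $n\ge3$. Fatou's lemma, applied to the second integral in \eqref{energy}, gives
\[
\liminf_{s\to0}\frac{e_1(s)}s\ge\frac{(n-1)(n-2)}2\int F^{n-3}f^3>0 .
\]
So $J(t)\ge ct^2$ for some $c>0$ and all small $t$, contradicting \eqref{upper}.

Let $n=2$. Then $2e_1(s)=\|\Delta f\|_2^2$. By Plancherel's theorem and Fatou's lemma, $\liminf_{s\to0}e_1(s)/s^2>0$, so $J(t)\ge ct^3$ for small $t$. But almost everywhere on the support, $w_1f(x)=\lambda-R(x)\le R(0)-R(x)$, which tends to $0$ with $x$. Hence $F(t)=o(t)$, and we again contradict \eqref{upper}. \qed

\subsection{Theorem \ref{half}(ii) Proof}\label{a4}

Let $F$ be an equilibrium. It is atomless and has bounded support. Divide $\varphi$ and $L$ by $m$, and change the origin and the unit so that draws have mean $0$ and $L(x)=1/n+x$. Let $Z$ be the highest of the rivals' scores, and let $T$ be the sum of $m-1$ of a player's own draws. Then $\varphi(x)=\Pr(Z<x+T)$. The highest support point $r$ satisfies $r\le1$, since $L(r)=\varphi(r)\le1$. Put $t=1/50$.

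\medskip\noindent\emph{Step 1: Large scores come from single draws.}
Let $\sigma^2$ be the variance of a score, $X$ a draw, and $M$ the highest of all $n$ scores. By symmetry, $\E M=nm\,\E[X\varphi(X)]=n\sigma^2$. Also $\E M\le(\E M^2)^{1/2}\le\sigma\sqrt n$. Hence $\sigma^2\le1/n$.

Let $B$ be the event that some rival's score exceeds his largest draw by more than $t$. For such a rival the largest draw is positive, so his partial sums exceed $t/2$ at some first index. At that index the partial sum is at most $t/2$ plus the largest draw, so his later draws sum to more than $t/2$. By independence and the inequalities of Kolmogorov and Chebyshev,
\[
\Pr(B)\le n(4\sigma^2/t^2)^2\le10^8/n\le0.001 .
\]
Outside $B$ we have $Z\le r+t$. A sum $S_j$ of $j\le m$ own draws has $\Pr(|S_j|\ge t)\le2500/n$. Therefore
\begin{equation}\label{sure}
\Pr(Z<r+2t+S_j)\ge0.998\qquad(0\le j\le m).
\end{equation}
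Taking $j=m-1$ and using $\varphi\le L$ gives $r>0.95$.

\medskip\noindent\emph{Step 2: The support meets $[0.52,0.66]$.}
If it does not, there is a gap $(y,z)$ with $y<0.52$ and $z>0.66$. The event $\mathcal E=\{y+2t+T\le Z<z+T\}$ then has probability
\[
\varphi(z)-\varphi(y+2t)\ge z-y-2t>0.1 .
\]
Remove from $\mathcal E$ the following four events:
\begin{itemize}
\item $B$;
\item $|T|\ge t$;
\item one of the player's own $m-1$ draws is at least $z$;
\item some rival has a draw of at least $z$, and his other draws sum to at least $t$ in absolute value.
\end{itemize}
Since $m\Pr(X\ge z)\le\sigma^2/z^2\le3/n$, their total probability is at most $0.001+(2500+3+7500)/n<0.002$.

On what remains, $Z>y+t$. So the leading rival's largest draw $X^*$ exceeds $y$, and hence $X^*\ge z$. If $T'$ is the sum of his other draws, then $0\le X^*-z<T-T'<2t$.

Now exchange those other draws with the player's own $m-1$ draws. For each choice of the rival and of the position of $X^*$, this exchange preserves probability. Afterwards the same rival leads and $X^*$ is still his largest draw, so different choices have disjoint images. The new value of $Z-z-T$ is $(X^*-z)+(T-T')$, which lies in $(0,4t)$. Hence
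\[
\Pr(\mathcal E)\le0.002+\varphi(z+4t)-\varphi(z)\le0.002+4t<0.1 ,
\]
a contradiction.

\medskip\noindent\emph{Step 3: A profitable reshuffle.}
Let $K(x)=\Pr(Z<x+S_{m-2})$, a continuous function proportional to $K_2$. Applying Lemma \ref{foc} to small multiples of a reshuffle gives
\begin{equation}\label{soc}
\iint K(x+x')\,d\delta(x)\,d\delta(x')\le0
\end{equation}
whenever $\delta=gF$ has zero mass and zero mean and $g$ is bounded.

Take a support point $u\in[0.52,0.66]$ and put $\tau=u/r<0.7$. Let $\delta$ be a unit mass at $u$, minus a mass $\tau$ at $r$, minus $(1-\tau)F$. It has zero mass and zero mean. Inequality \eqref{soc} holds for this $\delta$ as well: replace the two point masses by $F$ conditioned on shrinking neighborhoods of $u$ and $r$, replace $\tau$ by the ratio of the two conditional means, and pass to the limit.

On the support, $\int K(x+x')\,dF(x')=\varphi(x)=1/n+x$. So the left side of \eqref{soc} equals
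\[
K(2u)-2\tau K(u+r)+\tau^2K(2r)-\frac{(1-\tau)^2}n .
\]
Since $2u\ge1.04\ge r+2t$, all three values of $K$ lie in $[0.998,1]$ by \eqref{sure}. The expression is therefore at least $(1-\tau)^2(1-1/n)-0.004$, which is positive. This contradicts \eqref{soc}. \qed

\end{document}
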